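# Metrically Regular Selections and Solution Sets of Lipschitz Equations

Claude

*Autonomous unpublished manuscript*

We consider when a global error bound passes from an inclusion to an equation. For $n\ge3$, we prove that a Lipschitz, metrically regular multifunction from $\mathbb R^n$ to $\mathbb R^n$ has a Lipschitz, metrically regular selection, provided that its values are points or compact convex bodies of uniformly bounded eccentricity. This fails for $n=2$, and it fails without the bound on eccentricity. For $n\ge m\ge3$, the same construction determines exactly which closed sets are solution sets of Lipschitz systems of $m$ equations in $n$ unknowns that pass the proximal test for error bounds. For $n\ge3$, it also shows that a Lipschitz self-map of $\mathbb R^n$ that is regular up to an additive error is uniformly close to a regular one.

## 1. Introduction

Let $F:\mathbb R^n\rightrightarrows\mathbb R^m$ be a multifunction with closed graph, and consider the inclusion

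$$b\in F(x).\tag{GE}$$

We say that $F$ is *metrically regular*, or simply *regular*, with modulus $\tau$ if

$$d(x,F^{-1}(b))\le\tau\,d(b,F(x))\quad\forall x\in\mathbb R^n,\ b\in\mathbb R^m.\tag{1}$$

Thus (GE) is always solvable and has a global error bound whose constant does not depend on $b$. Such estimates originate with Hoffman [1], and Ioffe [2] showed how to derive them from subdifferentials (see [3]). The conic inequality $\Phi(x)\le_Kb$ is the case $F=\Phi+K$. Following Zheng and Ng [4], Zhu, He, and Lin [5] proved that it has an error bound if, for some $\eta>0$, it passes the *proximal test*

$$\eta\le d(0,\partial_K^P\Phi(x))\quad\text{at every infeasible point }x.\tag{2}$$

The test covers equations ($K=\{0\}$) as well as inequalities, but the two cases look very different. Given Lipschitz maps $g:\mathbb R^n\to\mathbb R^n$ and $\rho:\mathbb R^n\to[0,\infty)$, consider the second-order cone inequality

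$$|g(x)-b|\le\rho(x).\tag{SOC}$$

Regular examples are easy to write down; $g=0$, $\rho(x)=|x_n|$ is one. Regular Lipschitz maps from $\mathbb R^n$ to itself, the Lipschitz quotients of Bates et al. [6], have instead been expected to be rigid. In the plane they are polynomials composed with homeomorphisms [7]. In any dimension their solutions are isolated under directional differentiability [8], and those with isolated solutions are exactly the maps of bounded length distortion [9]. Whether solutions are always isolated for $n\ge3$ is a question going back to [6] and to Gromov [10], and it is recorded as open in [11]. The closest example in this literature is Csörnyei's regular Lipschitz map from $\mathbb R^3$ to $\mathbb R^2$ that vanishes on a plane [12].

The aim of this paper is to show that, for $n\ge3$, such equations are as flexible as inequalities. Theorem 6 states that every regular Lipschitz multifunction $\mathbb R^n\rightrightarrows\mathbb R^n$ whose values are points or compact convex bodies of uniformly bounded eccentricity has a regular Lipschitz selection. So every regular inequality (SOC) contains a regular equation, and the example above already answers the question of isolated solutions negatively. Theorem 9 shows, for $n\ge m\ge3$, that the solution sets of Lipschitz equations passing (2) are precisely the closed sets whose complements satisfy a John condition. Theorem 10 shows, for square Lipschitz systems, that an error bound valid up to a tolerance can be made exact by a perturbation of comparable size.

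The proof starts from maps with poles and cancels each pole against spare sheets. The sheets are supplied by a self-similar block containing folds. The poles come from Alexander's construction of branched coverings [13]. The cancellation uses the correspondence between band moves and surgery, due to Montesinos [14] (see also [15]). The finiteness argument follows Tukia and Väisälä [16]. Wilson [17] and Walsh [18] established topological flexibility of open maps in dimensions at least three, without metric control.

## 2. Preliminaries

Unless stated otherwise, $n\ge3$. We write $\|\cdot\|$ for the maximum norm, which is used for distances and diameters, and $Q(x,r)$ for the closed cube with centre $x$ and radius $r$. The Euclidean norm is $|\cdot|$.

For a closed set $A$, the proximal normal cone $N_P(A,a)$ consists of the vectors $v$ such that $\langle v,x-a\rangle\le C|x-a|^2$ on $A$ for some $C$. As in [5], $\partial_K^P\Phi(x)$ is the set of $x^*$ such that $(x^*,-y^*)$ is a proximal normal to the $K$-epigraph of $\Phi$ at $(x,\Phi(x))$ for some unit vector $y^*$ of the dual cone. For $K=\{0\}$ we write $\partial^P\Phi$.

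A map $f$ is *$c$-open at $x$* if

$$f(Q(x,r))\supset Q(f(x),cr)\tag{3}$$

for arbitrarily small $r>0$. The next lemma is standard (cf. [3]).

**Lemma 1.** *Let $f:\mathbb R^n\to\mathbb R^m$ be continuous and let $U$ be open. The following are equivalent, with constants depending only on each other and on the dimensions.*

(a) *For some $\eta>0$, $d(0,\partial^Pf(x))\ge\eta$ on $U$.*

(b) *For some $c>0$, $f$ is $c$-open at every point of $U$.*

(c) *For some $c>0$, (3) holds whenever $Q(x,r)\subset U$.*

*For $U=\mathbb R^n$, these say that $f$ is regular.*

*Proof.* Clearly (c) implies (b). Assume (b), and let $(x^*,-y^*)$ be a proximal normal to the graph at $(x,f(x))$ with $|y^*|=1$. Testing at $u\in Q(x,r)$ with $f(u)=f(x)-cry^*$ gives $cr\le\sqrt n\,r|x^*|+O(r^2)$. This proves (a).

Assume (a), and let $|y-f(x)|<\eta r/4$. Minimize $|f(u)-y|+\eta|u-x|^2/(4r)$ over $|u-x|\le r$. A minimizer $u$ is interior. If $f(u)\ne y$, then $-\eta(u-x)/(2r)\in\partial^Pf(u)$, contrary to (a). Thus (c) holds. $\square$

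We use standard piecewise linear (PL) topology [19]. A *disc* is a locally flat PL $(n-1)$-ball. A locally PL map $g$ from an oriented $n$-manifold to $\mathbb R^n$ is *positive* if it is nondegenerate and orientation preserving on every $n$-simplex of some triangulation. Such a map is a local homeomorphism off a set of codimension two. It has positive local degree at each point. Hence, on a domain in $\mathbb R^n$, it is $c$-open wherever the inverses of its linear parts have norm at most $1/c$.

We need four further notions.

- A *lift* of a compact set $A$ is a set $\widetilde A$ mapped onto $A$ that has a neighbourhood mapped homeomorphically onto a neighbourhood of $A$.
- A *pole over* a PL ball $V\subset\mathbb R^n$ is a PL ball $P$ in the domain, inside which $g$ is undefined, such that $g$ maps an outer collar of $P$ homeomorphically onto an inner collar of $\partial V$. Mapping $P$ onto $S^n\setminus\operatorname{int}V$ extends $g$ to a positive map into $S^n$. The *plate over $V$* is the sphere $V\cup P$, with the identity on $V$ and with $P$ as a pole.
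- To *cross-glue* two disjoint lifts of a disc is to cut along both and glue each side of one to the opposite side of the other. This preserves positivity. On the domain, it removes two open balls and identifies their boundaries. So cross-gluing with a separate sphere does not change the domain, up to a PL homeomorphism that is the identity away from the disc.
- A *grid* of a PL ball is the image, under a PL homeomorphism, of the division of a cube into $N^n$ equal cubes, $N\ge2$. Its members are *cells*. They can be made arbitrarily small.

We shall often make countably many choices in the following situation. Each choice is made in a configuration that belongs to a fixed finite list, up to translations and a common dilation of domain and range, and it interacts with boundedly many others. Colour the choices with finitely many colours so that interacting ones differ. Treat the colours in turn, making the same choice in identical configurations, earlier choices included. The outcomes again form a finite list, and we say that the construction has *finite type*. Since $n\ge3$, general position allows us to choose pairwise disjoint trees in this way.

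**Lemma 2.** *Let $g$ be a positive map on an oriented PL manifold $M$ without boundary, with finitely many poles $P_i$ over balls $V_i$, $i\ge1$. Let $V_0$ be a PL ball containing these balls in its interior. Fix a grid of each $V_i$, $i\ge0$. Suppose that all the cells have pairwise disjoint lifts, disjoint from the poles. Suppose also that one component $W$ of $g^{-1}(\operatorname{int}V_0)$ meets every one of these lifts and every $\partial P_i$. Then there is a positive map $g'$ on $M$ without poles, equal to $g$ outside a compact set, such that $g'(M)\subset g(M)\cup V_0$.*

*Proof.* Extend $g$ over the poles. For each $i$, put $A_0^i=S^n\setminus\operatorname{int}V_i$ and list the cells of $V_i$ lexicographically as $A_1^i,A_2^i,\dots$. Set

$$B_t^i=A_0^i\cup\dots\cup A_t^i,\qquad\Gamma_t^i=A_t^i\cap B_{t-1}^i.$$

The set $\Gamma_t^i$ consists of the $n$ lower facets of $A_t^i$ and those upper facets that lie in $\partial V_i$. Hence $\Gamma_t^i$ is a disc and $B_t^i$ is a ball, except at the last index, where $\Gamma_t^i=\partial A_t^i$. To *enlarge* a disc $\Gamma_t^i$ is to add a thin collar of its boundary lying outside $B_t^i$.

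For $i\ge1$, the pole $P_i$ is a lift of $A_0^i$. Deleting all lifts from $W$ leaves a connected open set $W'$, because the frontier of each lifted set relative to $\operatorname{int}V_0$ is connected and collared.

For each $(i,t)\ne(0,1)$ with $t\ge1$, choose a facet that $A_t^i$ shares with an earlier $A_u^i$, where $u\ge1$ if $i=0$. Choose a point $y$ in its relative interior, all these points being distinct. Then $y\in\operatorname{int}V_0$. Take a small cube $D_y$ about $y$, in PL coordinates that flatten the facet. Take a flat $(n-1)$-dimensional strip that crosses $D_y$ perpendicularly to the facet and meets $\partial D_y$ only at its two ends. Removing the middle third of the strip leaves two *tongues*. Lift the tongue in $A_t^i$ to the sheet through $\widetilde A_u^i$, and the tongue in $A_u^i$ to the sheet through $\widetilde A_t^i$. Both lifts lie in $W'$.

Lift an enlargement of $\Gamma_1^0$ next to $\widetilde A_1^0$. Join it to all the lifted tongues by thin ribbons along a tree in $W'$. A tree in general position avoids the branch set and is embedded by $g$. Choosing the tree first, and the cubes, collar, and ribbons afterwards, we obtain a disc $\Delta\subset V_0$ that meets each $D_y$ only in its tongues. It has a lift that meets the given lifts only over $\Gamma_1^0$.

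Cross-glue $M$ along $\Delta$ with a new copy $\Theta$ of $S^n$. The manifold is unchanged. The copy of $A_0^0$ in $\Theta$ and $\widetilde A_1^0$ now form a lift of $B_1^0$.

We treat the remaining pairs $(i,t)$ in increasing order of $t$. Given lifts of $B_{t-1}^i$ and $A_t^i$, cross-glue their neighbourhoods along an enlargement of $\Gamma_t^i$. This produces a lift of $B_t^i$. At the last index, cross-glue along the sphere $\Gamma_t^i$ instead, and discard the resulting closed copy of $S^n$. In both cases the manifold acquires a handle, since two balls are removed and their boundary spheres are identified. We now remove this handle.

The three sheets over $D_y$ have become one sheet of the merged lift, together with two copies of $D_y$ cross-glued along the two tongues. The latter form a solid torus $T\cong S^1\times B^{n-1}$, which meets the sphere of the handle in a single meridian disc. The manifold is therefore $M\#(T\cup_\partial T)$, with $T$ as one half of the double.

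Replace $T$ by $T'$, formed from two copies of $D_y$ cross-glued along the whole strip. The boundary and the map on it are unchanged. The manifold $T'\cup_\partial T$ is obtained by cross-gluing two copies of the double of $D_y$ along one disc, namely the strip together with the two tongues. It is thus a sphere, and the new manifold is $M\#S^n\cong M$.

With thin enlargements, this step affects neither the other lifts nor the sheets needed over later cubes $D_y$. At the end, all poles and the part of $\Theta$ outside $V_0$ have been discarded. All identifications with $M$ are the identity outside compact sets. $\square$

**Lemma 3.** *Let $G$ be a cube centred at $0$, let $X=2G$, and let $J\subset\operatorname{int}G$ be a cube. Let $\Sigma\subset\operatorname{int}G\setminus J$ be a finite union of disjoint bicollared PL $(n-1)$-spheres, and let $Z\subset\Sigma$ be closed. Consider countably many embeddings*

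$$\iota_p(x)=\chi(p+R_px),\qquad x\in X,$$

*where $\chi$ ranges over finitely many orientation-preserving PL embeddings of compact polyhedra. Suppose that their images are disjoint, miss $J$, and lie in the component of $\operatorname{int}G\setminus Z$ containing $J$. Suppose also that $d(\iota_p(X),\Sigma)$ is comparable to $R_p$.*

*There is $c_n>0$, depending only on $n$, with the following property. If $\sum_pR_p^n\operatorname{vol}G\le c_n\operatorname{vol}J$, then there is a bi-Lipschitz homeomorphism $h$ of $G$, equal to the identity near $\partial G$, such that each $h\circ\iota_p|_G$ has the form $x\mapsto z_p+R_px$.*

*Proof.* We use two elementary facts. First, cubes of total volume at most $c_n\operatorname{vol}I$ can be packed, with their doubles disjoint, inside a cube $I$: round up to dyadic sizes and place them in decreasing order. Second, consider two systems of orientation-preserving affine embeddings of finitely many cubes, each with disjoint images in a connected open set. They differ by a compactly supported diffeomorphism, whose bi-Lipschitz constant can be bounded on compact families of data.

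Take a PL bicollar $\Sigma\times[-1,1]$ missing $J$. Let $H$ be a PL homeomorphism supported in it, preserving its fibres, and equal to $(z,t)\mapsto(z,\Lambda t)$ for $|t|\le1/(2\Lambda)$. Decompose the complement of $\Sigma$ into Whitney cubes.

If a sufficiently small Whitney cube $I$ meets $H\iota_p(X)$, then $R_p$ is comparable to $\operatorname{diam}I/\Lambda$. All such sets $\iota_p(X)$ lie in a set of volume at most $C\operatorname{vol}I/\Lambda$, with $C$ independent of $\Lambda$. They are disjoint, so the corresponding sum of $R_p^n$ is at most $C'\operatorname{vol}I/\Lambda$. Fix $\Lambda$ so large that the corresponding cubes $R_pG$ can be packed in $I$.

Each $H\iota_p$ has boundedly many affine pieces, and its image meets boundedly many Whitney cubes. Precompose it with a uniformly bi-Lipschitz diffeomorphism of $X$ that is fixed near $\partial X$. We can thus arrange that it restricts on $G$ to a homothety of ratio $c'R_p$, with $c'>0$ fixed, whose doubled image lies in $H\iota_p(X)$ and in a single Whitney cube.

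Each small Whitney cube contains boundedly many of these images. Move them to their packed positions within that cube. Only finitely many other images remain. They lie with $J$ in one component of the complement of $Z$ and the cubes already placed, so they can be moved to packed positions in $J$. Every stage is uniformly bi-Lipschitz on disjoint pieces whose boundaries it fixes. Hence the composition is bi-Lipschitz. $\square$

## 3. Main Results

In finite dimensions, the global result of Zhu, He, and Lin [5, Corollary 7] reads as follows, with Euclidean distances.

**Theorem I.** *Let $\Phi$ have closed $K$-epigraph, and let the solution set $S$ of $\Phi(x)\le_Kb$ be nonempty. If (2) holds, then $d(x,S)\le(2+2/\eta)\,d(b,\Phi(x)+K)$ for all $x$.*

To construct equations that pass this test, we need a source of spare sheets. Put

$$\ell=2^n+3,\qquad X=Q(0,\varepsilon),\qquad G=Q(0,\varepsilon/2),\qquad Q^\pm=\{y\in Q(0,1):\pm y_1\ge\varepsilon\}.$$

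A *frame* with parameters $(\varepsilon,k)$ is a positive map $g_0$ on $X\setminus\operatorname{int}G$, with values in $Q(0,5)$ and equal to the identity near $\partial X$, together with the following data in $X\setminus G$:

- $\ell$ poles over $Q(0,5)$;
- $k$ lifts of $Q^+$ and $k$ lifts of $Q^-$, called *cores*;
- an arc, called a *lead*, from each pole and each core to $\partial X$.

These objects are pairwise disjoint, except that each lead ends on its own pole or core. The leads of cores have images in $Q(0,\varepsilon)$.

To *insert* a frame at $p$ with radius $R$ in a sheet is to replace the map on the *socket* $Q(p,\varepsilon R)$ of that sheet by $y\mapsto p+Rg_0((y-p)/R)$. The corresponding copy of $G$ is the *box*.

Inserted frames allow us to cancel a group of poles within a ball $V_0$. Assign to each cell in Lemma 2 its own core, whose image contains the cell and whose lead has image in $\operatorname{int}V_0$. Connect these leads and the poles by a tree whose image lies in $\operatorname{int}V_0$. Then apply Lemma 2 to a thin neighbourhood of the union of the tree, poles, cores, and leads. No box is disturbed.

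**Proposition 4.** *Let $0<\varepsilon\le2^{-26}$, and let $k$ be sufficiently large in terms of $n$. There is a frame with parameters $(\varepsilon,k)$ that has a Lipschitz extension $f_0$ over $G$ such that*

$$Q(0,2)\subset f_0(G)\subset\operatorname{int}Q(0,5)\tag{4}$$

*and, for some $c>0$, $f_0$ is $c$-open at every point of $G$.*

We call such an extension a *block*.

*Proof.* **Step 1: the frame.** Fix dyadic rationals $2<a_1<\dots<a_k<3$. The $j$th *pillow* is the sphere formed by two copies of $Q(0,a_j)$ glued along their boundaries, with its obvious map to $\mathbb R^n$. It has a positive half and a negative half, separated by a *fold*. Let $O_1,\dots,O_{2^n}$ be the cubes into which the coordinate hyperplanes divide $Q(0,4)$.

Take the $k$ pillows, the cube $Q(0,\varepsilon)$, and $\ell$ plates $\Pi_0,\Pi_+,\Pi_-,\Pi_1,\dots,\Pi_{2^n}$ over $Q(0,5)$. Cross-glue $\Pi_0$ to each other piece along one small disc, these discs being disjoint. For the cube and the positive halves of the pillows, use discs in $\operatorname{int}Q(0,\varepsilon)$. For the plates, use discs in $\{3<\|y\|<4\}$, with the disc for $\Pi_i$ missing $O_i$. We obtain a PL ball $X$ with a map $g_0$. Its cores are the copies of $Q^\pm$ in the positive halves.

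Let $Y$ be the union of the following sets:

- the copies of $Q(0,3)$ in $\Pi_\pm$;
- the copy of $O_i$ in each $\Pi_i$;
- the negative halves, together with the parts $\{\|y\|\ge2\}$ of the positive halves.

Draw the leads so that they miss $Y$. Choose a tree $Y_0\subset\{\|g_0\|<4\}$ that misses $\partial X$, the leads, and the cores, and meets each component of $Y$ in one endpoint.

The union of $\partial X$, the leads, the cores, and the poles collapses onto $\partial X$. The closed complement $G$ of a thin regular neighbourhood of this union is therefore a ball, with $Y\cup Y_0\subset\operatorname{int}G$. Identify $(X,G)$ with $(Q(0,\varepsilon),Q(0,\varepsilon/2))$ by a PL homeomorphism fixed near $\partial X$. This gives the frame.

The map $g_0$ is also defined on $G$, and $g_0(G)\subset Q(0,\lambda)$ for some $\lambda\in(4,5)$. It fails to be open on the folds. We repair this by inserting small copies of the frame itself. Fix a cube $J\subset\operatorname{int}G\setminus Y$ meeting $Y_0$.

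**Step 2: the sites.** Let $\delta$ be a small power of two, to be fixed in Step 5, such that all $a_j$ are multiples of $\delta$. Put $r_0=2^{-30}\delta$ and $\kappa=2^{12}$. We use $k+2$ sheets, called *hosts*. Each carries sets $U,Z,E$, described in its coordinate $y$.

In $\Pi_\pm$, let

$$U=U_\pm=\pm(\delta,\dots,\delta)+\bigcup_j\bigl\{y:\bigl|\|y\|-a_j\bigr|<2\delta\bigr\}.$$

Each component of $\partial U_\pm$ contains exactly one of the points $(a_j\mp\delta)e_1$, $(-a_j\mp\delta)e_1$. The $(n-1)$-cube of radius $r_0$ in $\partial U$ centred at that point is a *window*. Let $E$ be the union of the windows, and let $Z$ be $\partial U$ with their relative interiors removed.

In the positive half of the $j$th pillow, let $U=\{a_j-200r_0<\|y\|<a_j\}$ and $Z=E=\partial Q(0,a_j)$.

The windows of $U_+$ lie deep inside $U_-$, and conversely. More precisely,

$$\text{each point of each }E\text{ is at distance at least }\delta\text{ from the complement of }U_+\text{ or of }U_-.\tag{5}$$

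A *site of size $r$*, where $r$ is a power of two, is a point $p\in U\cap(r/8)\mathbb Z^n$ of a host with $100r\le d(p,Z)<200r$. It is *near* if $r\le r_0$ and $d(p,E)\le400r$, and *ordinary* otherwise. A near site is a *top* site if $r>r_0/16$. All sites in pillows are near.

Put $R(p)=\kappa r$ for near sites and $R(p)=r$ for ordinary sites. Insert a frame of radius $R(p)$ at every site $p$, using $g_0$ on its box for the moment. The sockets are disjoint, because their radii are at most $2^{-14}r$.

We record two facts.

(i) If $100r\le d(x,Z)<200r$, then every point of $U\cap(r/4)\mathbb Z^n\cap Q(x,6r)$ is a site of size $r/2$, $r$, or $2r$.

(ii) If $z\in E$, $r\le r_0$, and $d(z,Z)\le150r$, then there is $x\in Q(z,150r)$ such that every point of $(r/8)\mathbb Z^n\cap Q(x,r)$ is a near site of size $r$.

For (ii), move from $z$ into $U$ to depth $150r$.

**Step 3: cancelling the poles of sites that are not top sites.** For such a site $p$ of size $r$, take $V_0=Q(p,6R(p))$. On $V_0$ and on the $\ell$ copies of $Q(p,5R(p))$, use grids of cubes of side $r/8$. For each cell $A$, we find a site $q$ in the same host such that

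$$A\subset q+R(q)Q^+\ \text{ or }\ A\subset q+R(q)Q^-,\qquad Q(q,\varepsilon R(q))\subset\operatorname{int}V_0.\tag{6}$$

Suppose that $p$ is ordinary. Then $V_0\subset U$. Otherwise $V_0$ would meet a window, which gives $d(p,E)\le6r$ and $100r\le6r+r_0$, so that $p$ would be near. Choose $q\in(r/4)\mathbb Z^n\cap\operatorname{int}V_0$ with each coordinate at distance $r/8$ or $r/4$ from the corresponding coordinate interval of $A$. By (i), $q$ is a site, and (6) holds.

Suppose that $p$ is near. Apply (ii), with $16r$ in place of $r$, to a point of $E$ nearest to $p$. We get two near sites of size $16r$, within $3000r$ of $p$, whose first coordinates differ by $16r$. The first coordinate of one of them is at least $7r$ away from that interval of $A$. This site satisfies (6).

Each $q$ is requested by a number of cells bounded in terms of $n$. Indeed, the requesting sites have comparable size and lie within a bounded multiple of that size from $q$. For large $k$, each cell therefore receives its own core.

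The segments $[p,q]$ stay at distance at least $r/8$ from $Z$, and in $\Pi_\pm$ also from $\partial U$. Draw the trees within $r/32$ of these segments, going around the sockets. Since the sites lie on dyadic lattices, we can choose disjoint trees and neighbourhoods, and apply Lemma 2 to all of them, with finite type.

**Step 4: cancelling the poles of top sites.** For a top site $p$, the cube $Q(p,5R(p))$ lies within $2^{-15}\delta$ of a point $z\in E$. Use the host $\Pi_+$ or $\Pi_-$ provided by (5). In that host, define $r$ by $100r\le d(z,Z)<200r$, so that $r>\delta/200$.

By (i), there is a site $q$ with $z_1-q_1\in[r/8,3r/8]$ and with its other coordinates within $r/8$ of those of $z$. Then

$$Q(p,5R(p))\subset Q(z,r/16)\subset q+R(q)Q^+.$$

Divide each cube under a pole of $p$ into $2^n$ cells, and lift each cell to an unused core at $q$. The ratio $\delta/r_0$ is fixed, and for small $\delta$ at most three hosts have sites near $q$. So the number of requests at $q$ is again bounded in terms of $n$. This fixes the lower bound on $k$, independently of $\delta$ and $\varepsilon$.

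Let $M$ be $\operatorname{int}G$ with the negative halves, the sets $Z$, and the boxes removed. Apply Lemma 2 on $M$ to the finitely many remaining poles. Take $V_0=Q(0,4)$, with its cells $O_i$ lifted in $\Pi_i$.

To check the connectivity hypothesis, note that the windows make $Q(0,3)\setminus Z$ connected in $\Pi_\pm$. The collars $\{2\le\|y\|<a_j\}$ are connected as well. Deleting a locally finite family of disjoint PL balls does not disconnect these sets, and the values on them lie in $\operatorname{int}V_0$. The tree $Y_0$ joins them to each other and to the lifts of the $O_i$.

We obtain a map $g_1:G\to Q(0,\lambda)$ without poles. It equals $g_0$ near $\partial G$, on the negative halves, and on the sets $Z$. It has finite type off the sets $Z$ and differs from $g_0$ by at most a constant times the distance to them. Hence it is Lipschitz.

**Step 5: making room.** The cubes $Q(p,r/64)$ in each host are disjoint and lie in a set of volume $O(\delta)$. Thus $\sum_pR(p)^n\le Ck\delta$, with $C$ depending only on $n$.

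Fix $\delta$ so small that Lemma 3 applies to the parametrizations $\iota_p$ of the sockets. Here $\Sigma$ is the union of the folds and the spheres $\partial U_\pm$, and the closed set is the union of the sets $Z$. We get a bi-Lipschitz map $h$ such that each $\omega_p=h\circ\iota_p|_G$ is a homothety of ratio $R(p)$.

**Step 6: iteration.** Put $f_1=g_1\circ h^{-1}$. Define $f_{j+1}=f_1$ outside the cubes $\omega_p(G)$, and

$$f_{j+1}(\omega_p(x))=p+R(p)f_j(x),\qquad x\in G.$$

All these maps equal $g_0$ near $\partial G$. Each is obtained from $f_1$ by substituting rescaled maps with the same boundary values, so they have a common Lipschitz constant. Since $\sup R(p)<1$, they converge uniformly to a Lipschitz map $f_0$ with

$$f_0\circ\omega_p=p+R(p)f_0.\tag{7}$$

Its image lies in $Q(0,\lambda)$. It contains $Q(0,2)$, since the negative halves have only been reparametrized. This proves (4), and it shows that

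$$f_0(\omega_p(G))\supset Q(p,2R(p)).\tag{8}$$

It remains to prove openness. By (7), we need only consider points in no open cube $\omega_p(\operatorname{int}G)$, and points in an infinite nested sequence of iterated cubes.

Let $h(x)$ be of the first kind. If $x$ is in no set $Z$, then $f_0\circ h=g_1$ near $x$. There $g_1$ is positive or is a homeomorphism of a negative half, and finite type gives a uniform rate of openness.

If $x$ lies on a fold and has value $z$, then (ii) gives near sites $q$ of every small size $r$ within $151r$ of $z$. By (8), their boxes cover $Q(z,r)$.

If $x\in Z$ in $\Pi_\pm$ has value $z$, let $y$ be close to $z$. When $y\notin U$, it is still attained at its own copy in that host. When $y\in U$, fact (i) gives a site $q$ with $y\in Q(q,2R(q))$ whose size and distance from $y$ are at most $\|y-z\|$. By (8), $y$ is attained within $C\|y-z\|$ of $h(x)$.

Finally, consider a point $x$ of the second kind. For every site $p$, we have $f_0(\omega_p(G))\subset Q(p,\lambda R(p))$. By (8), the boxes of the sites that supplied cores to $p$ cover $Q(p,5R(p))$. They lie within $CR(p)$ of $\omega_p(G)$, the finitely many top sites being absorbed into $C$. Hence (7) gives

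$$f_0(Q(x,C's))\supset Q(f_0(x),(5-\lambda)s)$$

along a sequence $s\to0$. The proof is complete. $\square$

We now distribute blocks inside a multifunction. Let $F:\mathbb R^n\rightrightarrows\mathbb R^n$ have nonempty compact values and be $L$-Lipschitz for the Hausdorff distance, with $L\ge1$. Put $\rho=\operatorname{diam}F$ and $\Omega=\{\rho>0\}$. For a fixed $\vartheta>0$, we consider two kinds of values.

(A) Each $F(x)$ is convex and contains a cube of radius $\vartheta\rho(x)$. Singletons are allowed.

(B) $F(x)=\{y:\alpha(x)\le\|y\|\le\beta(x)\}$, where $\vartheta\beta\le\alpha\le\beta/2$.

In both cases there is a Lipschitz map $g$ with

$$Q(g(x),\vartheta'\rho(x))\subset F(x),\tag{9}$$

where $\vartheta'>0$ and the Lipschitz constant depend only on $n,L,\vartheta$. In case (B), take $g=\frac34\beta e_1$. In case (A), take the Steiner point. It is Lipschitz in the Hausdorff distance and interior to every convex body [20], so (9) follows from Blaschke's selection theorem.

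**Proposition 5.** *Let $F$ be as above and let $\tau\ge1$. There are $s_0,C_0>0$, depending only on $n,L,\vartheta,\tau$, with the following property. Suppose that $0<s\le s_0$ and*

$$F(x)+Q(0,4s\rho(x))\subset F\bigl(Q(x,4\tau s\rho(x))\bigr)\quad\forall x\in\Omega.\tag{10}$$

*Then there are a Lipschitz map $f:\mathbb R^n\to\mathbb R^n$ and $c>0$ such that:*

(a) *$d(f(x),F(x))\le C_0s\rho(x)$ for all $x$;*

(b) *$f$ is $c$-open at every point of $\Omega$;*

(c) *$F(x)\subset f(Q(x,\rho(x)))$ for all $x\in\Omega$.*

*The constant $c$ and the Lipschitz constant of $f$ depend only on $n,L,\vartheta,\tau,s$.*

*Proof.* Take the maximal dyadic cubes $I\subset\Omega$ with $\operatorname{diam}I\le s\inf_I\rho/(8L)$, and subdivide them into a triangulation of finite type. For each $n$-simplex $\sigma$, choose $x_\sigma\in\sigma$ and put $\rho_\sigma=\rho(x_\sigma)$. Let $R_\sigma$ be the power of two in $(s\rho_\sigma/200,s\rho_\sigma/100]$.

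Call $\sigma'$ a *neighbour* of $\sigma$ if it meets $Q(x_\sigma,4\tau s\rho_\sigma)$. For small $s_0$, neighbours satisfy $R_\sigma/2\le R_{\sigma'}\le2R_\sigma$.

We attach to $\sigma$ one or two pairs $(P,V)$ of PL balls. Write $F^t=F(x_\sigma)+Q(0,t\rho_\sigma)$. In case (A), take one pair of convex polytopes, with vertices in $R_\sigma\mathbb Z^n$, such that

$$F^s\subset P\subset F^{2s},\qquad F^{3s}\subset V\subset F^{4s}.$$

In case (B), choose cubical shells $P_0,V_0$ centred at $0$ that satisfy these inclusions and whose radii are multiples of $R_\sigma$. Take the two pairs

$$P=P_0\cap\{\pm y_n\le2\max_{i<n}|y_i|\},\qquad V=V_0\cap\{\pm y_n\le4\max_{i<n}|y_i|\}.$$

For small $s_0$, every pair $(P,V)$ of $\sigma$ has the following properties.

1. $P+Q(0,6R_\sigma)\subset V\subset F^{4s}$.
2. For each $y\in V$, some pair $(P',V')$ of some neighbour $\sigma'$ satisfies $Q(y,2R_{\sigma'})\subset P'$.
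3. For every pair $(P',V')$ of a neighbour, $P'\cap\operatorname{int}V$ is connected and contains $Q(g(x_\sigma),\vartheta'\rho_\sigma/2)$.
4. For each $y\in V$, the set $V\cap Q(y,R_\sigma/4)$ contains a cube of radius $8\mu R_\sigma$, where $\mu=\mu(n,\vartheta)$ is a fixed negative power of two.

For property 2, (10) gives $y\in F(x')$ with $x'$ in a neighbour $\sigma'$, and then $d(y,F(x_{\sigma'}))\le s\rho_{\sigma'}/8$. In case (B), use the sign opposite to that of $y_n$. For property 3 in case (B), the intersection is homeomorphic to an interval times an $(n-1)$-sphere with one or two disjoint caps removed. It is connected because $n\ge3$. The remaining assertions follow from (9) and convexity, or from the explicit formulas.

Next we build a positive map with poles on $\Omega$. Send each vertex $v$ to a point within $s\rho(v)$ of $g(v)$, on a dyadic lattice of mesh comparable to $s\rho(v)$. Choose these points so that the affine extension is nondegenerate on each $n$-simplex. This is possible, with finite type, because vertices have bounded valence.

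If the extension reverses orientation on $\sigma$, choose a lattice cube $Q_\sigma$ of diameter $O(s\rho_\sigma)$ containing its image in the interior. Declare a concentric subsimplex of $\sigma$ to be a pole over $Q_\sigma$. Keeping the values on $\partial\sigma$, map the remaining shell by an orientation-preserving PL homeomorphism onto the region between the image simplex and $\partial Q_\sigma$. The resulting map is positive and stays within $O(s\rho)$ of $g$.

For each pair $(P,V)$ of $\sigma$, take a plate over $P$. Insert a block of radius $R_\sigma$ at every $q\in\mu R_\sigma\mathbb Z^n$ with $Q(q,R_\sigma)\subset P$. Use $\varepsilon=\min\{2^{-26},\mu/16\}$, with $k$ to be chosen below. Cross-glue the plate to $\sigma$ along a small disc that misses the sockets, and identify the resulting ball with $\sigma$.

For each pair, we cancel within $V$ the pole of its plate and the poles of its blocks. The pole over $Q_\sigma$, if present, is included in one such group. Use grids whose cells have diameter at most $\mu R_\sigma/4$.

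Given a cell $A$, choose $y\in A$ and take $P'$ from property 2. By property 4, the plate over $P'$ has block centres in $V\cap Q(y,R_\sigma/4)$, at distance at least $2\mu R_{\sigma'}$ from $\partial V$, whose first coordinates span at least $3\mu R_{\sigma'}$. One of these blocks has a core containing $A$, with its lead mapped into $\operatorname{int}V$. The number of requests at each block is bounded independently of $k$. Choose $k$ larger than this bound.

The required trees run through the neighbours of $\sigma$, where the values remain close to $g(x_\sigma)$, and through the sets $P'\cap\operatorname{int}V$ of property 3. In the latter, they can keep a distance $\mu R_{\sigma'}$ from $\partial V$ and go around the sockets. So Lemma 2 applies to all groups, on disjoint neighbourhoods and with finite type.

Call the resulting map $f$, and put $f=g$ outside $\Omega$. A cancellation associated with $\sigma$ takes place within $O(s\rho_\sigma)$ of $x_\sigma$, and its new values lie in $V$ or are old values from that region. Property 1 and the Lipschitz continuity of $F$ give (a), with $C_0$ independent of $s$.

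Finite type and Proposition 4 give (b) and a uniform local Lipschitz bound on $\Omega$. Since $\|f-g\|\le C\rho$, the map $f$ is Lipschitz on $\mathbb R^n$. Finally, if $x\in\sigma$, the boxes in the plates of $\sigma$ cover $F(x)$ by (4). This proves (c). $\square$

Our main result follows.

**Theorem 6.** *Let $n\ge3$, and let $F:\mathbb R^n\rightrightarrows\mathbb R^n$ be $L$-Lipschitz and regular with modulus $\tau$. Suppose that, for some $\vartheta>0$, each $F(x)$ is a nonempty compact convex set containing a cube of radius $\vartheta\operatorname{diam}F(x)$. Then there is a regular Lipschitz map $f:\mathbb R^n\to\mathbb R^n$ with*

$$f(x)\in F(x)\quad\forall x\in\mathbb R^n.$$

*Its Lipschitz constant and modulus depend only on $n,L,\tau,\vartheta$.*

*Proof.* We may assume that $L,\tau\ge1$. Take $g$ from (9), and choose $t\in(0,1/2]$ with $t\operatorname{Lip}(g)\le1/(4\tau)$. Put $\widehat F=(1-t)F+tg$.

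The Lyusternik–Graves theorem [3] states that adding a $\nu$-Lipschitz function to a closed multifunction with modulus $\tau'$ gives modulus $\tau'/(1-\nu\tau')$ when $\nu\tau'<1$. Hence $\widehat F$ is regular with modulus $4\tau$. It is of kind (A), and

$$\widehat F(x)+Q(0,t\vartheta'\rho(x))\subset F(x).$$

Regularity gives (10) for $\widehat F$ and every $s$. Apply Proposition 5 with $C_0s\le t\vartheta'$. The resulting map $f$ is a selection of $F$ and is uniformly open on $\Omega$.

Let $z\notin\Omega$ and $y\in\mathbb R^n$. There is $x$ with $y\in\widehat F(x)$ and $\|x-z\|\le4\tau\|y-f(z)\|$. If $x\notin\Omega$, then $f(x)=y$. Otherwise, Proposition 5(c) shows that $y$ is attained within $\rho(x)\le2L\|x-z\|$ of $x$. Thus $f$ is uniformly open at every point, and Lemma 1 completes the proof. $\square$

Taking balls as values gives the following consequence for (SOC).

**Corollary 7.** *Let $n\ge3$, and let $g:\mathbb R^n\to\mathbb R^n$ and $\rho:\mathbb R^n\to[0,\infty)$ be Lipschitz. Suppose that the solution sets $S_b$ of (SOC) satisfy*

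$$d(x,S_b)\le\tau\,[\,|g(x)-b|-\rho(x)\,]_+\quad\forall x,b.$$

*Then there is a regular Lipschitz map $f$ with $|f-g|\le\rho$. In particular, every Lipschitz map from a hyperplane of $\mathbb R^n$ into $\mathbb R^n$ extends to a regular Lipschitz self-map of $\mathbb R^n$.*

*Proof.* The first assertion is a case of Theorem 6. For the second, let $\varphi$ be given on $\{x_n=0\}$, and take $g(x)=\varphi(x_1,\dots,x_{n-1},0)$ and $\rho(x)=|x_n|$. $\square$

*Remark 8.* (1) Taking $\varphi=0$ shows that solutions of regular Lipschitz square systems need not be isolated when $n\ge3$.

(2) Theorem 6 fails for $n=2$. The multifunction $F(x)=Q(0,|x_2|)$ satisfies its other hypotheses, but every selection vanishes on a line. This is impossible for a regular Lipschitz map of the plane [6, Proposition 4.3].

(3) We have not treated unbounded values, or selections from $\mathbb R^n$ to $\mathbb R^m$ with $m<n$.

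We next determine which sets Theorem I can certify as solution sets of equations. For a nonempty closed set $S\ne\mathbb R^n$, consider the following John condition.

**(J)** There is $c\in(0,1]$ such that every $x\notin S$ is the initial point of a $1$-Lipschitz curve $\gamma:[0,\infty)\to\mathbb R^n$ with $d(\gamma(t),S)\ge ct$ for all $t$.

**Theorem 9.** *Let $n\ge m\ge3$, and let $S\ne\mathbb R^n$ be a nonempty closed subset of $\mathbb R^n$.*

(a) *There is a Lipschitz map $\Phi:\mathbb R^n\to\mathbb R^m$ with $\Phi^{-1}(0)=S$ that passes (2), with $K=\{0\}$ and $b=0$, if and only if (J) holds.*

(b) *There is a regular Lipschitz map $\Phi:\mathbb R^n\to\mathbb R^m$ with $\Phi^{-1}(0)=S$ if and only if (J) holds and $S$ has empty interior.*

*Proof.* Suppose that $\Phi$ is $L$-Lipschitz and passes (2). Take $c$ from Lemma 1(c) for $U=\mathbb R^n\setminus S$. Given $x\notin S$, put $r=\|\Phi(x)\|/(L+c)$. Starting at $u_0=x$, choose successively $u_{j+1}\in Q(u_j,r)$ with

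$$\|\Phi(u_{j+1})\|=\|\Phi(u_j)\|+cr.$$

The polygonal curve with $\gamma(jr)=u_j$ satisfies $\|\Phi(\gamma(t))\|\ge ct$. Hence $d(\gamma(t),S)\ge ct/L$, which gives (J). If $\Phi$ is regular, then it is open, so $S$ has empty interior.

Conversely, assume (J), and first let $m=n$. Write $d=d(\cdot,S)$ and define

$$\beta(x)=\Bigl[\sup_\gamma\inf_{t\ge0}\bigl(d(\gamma(t))-ct/2\bigr)\Bigr]_+,\qquad\alpha=cd/8,$$

where $\gamma$ ranges over all $1$-Lipschitz curves starting at $x$. Translating curves shows that $\beta$ is $1$-Lipschitz. The curves in (J) satisfy $d(\gamma(t))\ge\max\{ct,d(x)-t\}$, and therefore

$$cd/4\le\beta\le d.$$

For $x\notin S$, the supremum is attained by the Arzelà–Ascoli theorem. Along an optimal curve, $\beta(\gamma(t))\ge\beta(x)+ct/2$.

The multifunction $F(x)=\{y:\alpha(x)\le\|y\|\le\beta(x)\}$ is of kind (B). It satisfies (1) for $x\notin S$ with $\tau=8/c$. Indeed, if $\|y\|>\beta(x)$, follow an optimal curve until $\beta=\|y\|$. If $\|y\|<\alpha(x)$, move toward a nearest point of $S$ until $\alpha=\|y\|$.

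Apply Proposition 5 with $s$ so small that $C_0s\rho\le\alpha/2$. The resulting map $\Phi$ vanishes exactly on $S$, and it passes (2) by Lemma 1.

Suppose also that $S$ has empty interior. Given $z\in S$ and $y\ne0$, choose $x\notin S$ with $\|x-z\|\le\|y\|$. Estimate (1) at $x$ and Proposition 5(c) show that $\Phi$ takes the value $y$ within $C\|y\|$ of $z$. Thus $\Phi$ is regular by Lemma 1.

For $m<n$, let $H:\mathbb R^4\to\mathbb R^3$ be the positively homogeneous extension of the Hopf fibration. It is Lipschitz and regular, and $H^{-1}(0)=\{0\}$. The maps $H\times\mathrm{id}:\mathbb R^{j+1}\to\mathbb R^j$, $j\ge3$, have the same properties. Compose $\Phi$ with these for $j=n-1,\dots,m$. $\square$

Theorem 9 does not extend to $m=2$. The set $S=\{0\}\subset\mathbb R^3$ satisfies (J). Suppose that a Lipschitz map $\Phi:\mathbb R^3\to\mathbb R^2$ with this zero set passed (2). Then $\{|\Phi|=1\}$ would be compact by Theorem I, and nonempty by the first part of the proof above. On the simply connected set $\mathbb R^3\setminus\{0\}$, the map $\Phi$ has a continuous argument. Its maximum on $\{|\Phi|=1\}$ would contradict openness.

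Condition (10) involves only one scale at each point. This yields the following stability result.

**Theorem 10.** *Let $n\ge3$, $L,\tau\ge1$, and $\delta>0$. Let $g:\mathbb R^n\to\mathbb R^n$ be $L$-Lipschitz. Suppose that for all $x,b$ there is $u$ with*

$$\|g(u)-b\|\le\delta,\qquad\|u-x\|\le\tau\|g(x)-b\|+\delta.$$

*Then there is a regular Lipschitz map $f$ with $\|f-g\|\le C\delta$. The constant $C$, the Lipschitz constant of $f$, and its modulus depend only on $n,L,\tau$.*

*Proof.* Let $s\le1$ be admissible in Proposition 5 for the parameters $L$, $\vartheta=1/2$, and $3\tau$. Put $F(x)=Q(g(x),\delta/s)$, so that $4s\rho=8\delta$.

Given $y\in Q(g(x),\delta/s+8\delta)$, choose $b$ on the segment from $g(x)$ to $y$ at distance $\min\{\|y-g(x)\|,9\delta\}$ from $g(x)$. The corresponding $u$ satisfies $y\in F(u)$ and $\|u-x\|\le10\tau\delta$. Thus (10) holds with $3\tau$ in place of $\tau$. Since $\Omega=\mathbb R^n$, Proposition 5 and Lemma 1 give the result. $\square$

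The last example shows that the assumption on inscribed cubes cannot be omitted from Theorem 6.

*Example 11* (no regular selection). Write $x=(x',x_n)$, $t_+=[x_1]_+$, and $t_-=[-x_1]_+$. Let $F(x)=\{x'\}\times[\alpha(x),\beta(x)]$, where

$$\alpha(x)=\min\{x_n+2t_-,\,-x_n+2t_+\},\qquad\beta(x)=\max\{x_n-2t_-,\,-x_n-2t_+\}.$$

This multifunction is Lipschitz and has nonempty compact convex values. It is regular: first adjust $x'$, and then move $x_n$ so as to raise $\beta$ or lower $\alpha$ at unit rate.

A continuous open selection would have the form $(x',f_n(x',x_n))$, with $f_n(x',\cdot)$ strictly monotone for every $x'$. By continuity, the direction of monotonicity would not depend on $x'$. However, for $|x_n|\le|x_1|$, the interval $[\alpha(x),\beta(x)]$ is $\{x_n\}$ when $x_1>0$ and $\{-x_n\}$ when $x_1<0$. Hence $F$ has no continuous regular selection.
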